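# A DIRECT PROOF OF THE KALAI–LEHRER THEOREM ON SUBJECTIVE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

AT A NASH EQUILIBRIUM of a repeated game, each player optimizes against the strategies his opponents really use. At a *subjective equilibrium* he optimizes against a private conjecture, which has to be right only about the distribution of play. At a *subjective η-equilibrium* even this distribution may be slightly wrong. The last notion is the one that Bayesian learning delivers in finite time when beliefs are compatible with the truth (Kalai and Lehrer (1993a)).

Kalai and Lehrer (1993b) proved that, in a discounted repeated game with finite action sets and perfect monitoring, a subjective η-equilibrium with η small plays almost like an ε-Nash equilibrium. This note gives a short constructive proof of their theorem.

When conjectures about play are exactly right, the construction is well known. The players keep their strategies until someone takes an action of probability zero, and from then on they behave as that player expected them to. He then faces his own conjecture, against which he was already optimizing. Kalai and Lehrer (1993b) outline this argument, and Fudenberg and Levine (1993) give the corresponding result for self-confirming equilibrium.

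With approximate conjectures the construction fails. Every action may have positive probability, so that nobody is ever caught, while a player is badly mistaken about what follows his improbable actions. Kalai and Lehrer therefore argue indirectly. From the exact case they derive a result for finitely repeated games, by compactness and contradiction. They adapt it to approximate best responses, apply it to a truncation of the infinite game, and extend the resulting equilibrium. Later work invokes their theorem as it stands (for example, Meulemans et al. (2025)) or studies weaker notions of closeness (Sandroni (1998), Norman (2022), Kang (2026)). Theirs is the simplest earlier proof of the full statement that I know.[^1]

The observation of this note is that the exact construction can be repaired by changing its trigger. A player is treated as a deviator once the product of the probabilities of *his own* actions falls below a threshold, within a fixed horizon. One inequality, checked history by history, then gives the equilibrium property. The proof needs no compactness, no equilibrium of an auxiliary game, and no appeal to the exact case. It also gives an explicit bound on η, polynomial in ε for each fixed game.

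Section 5 is a supplement, not needed for the main proof. It shows that a finer trigger handles arbitrary measurable payoffs in $[0,1]$, with a bound on η that depends only on ε and the number of players.

[^1]: I have not seen the 1991 discussion-paper versions of their article (Northwestern University, Nos. 926 and 981). The published version credits its referees with improvements to the proof.

## 2. THE REPEATED GAME

There are $n$ players. Player $i$ has a finite action set $\Sigma_i$, a stage payoff function $u_i$ on $\Sigma=\prod_j\Sigma_j$, and a discount factor $\lambda_i\in(0,1)$. Put $m=|\Sigma|$ and $\lambda=\max_i\lambda_i$. A *play path* $z\in\Sigma^\infty$ pays player $i$
$$u_i(z)=\sum_{t\ge1}\lambda_i^{t-1}u_i(z_t).$$
Adding a constant changes no incentives, so we take stage payoffs to be nonnegative. Fix $M\ge1$ with $u_i(z)\le M$ for all $i$ and $z$.

Let $H_t=\Sigma^t$ be the set of *histories* of length $t\ge0$. A history $h$ *extends* $x$ if $x$ is a prefix of $h$, possibly $h$ itself. For nonempty $x$, write $x^-$ for $x$ without its last stage. We identify a history with the cylinder of paths that begin with it. These cylinders generate the σ-algebra of events.

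A (behavior) *strategy* $s_j$ assigns to each history $h$ a distribution $s_j(h)$ on $\Sigma_j$. Its *weight* on $h=(a^1,\dots,a^t)$ is
$$s_j[h]=\prod_{r=1}^{t}s_j(a^1,\dots,a^{r-1})(a^r_j).$$
These are the usual realization weights (see von Stengel (1996)). They lie in $[0,1]$, equal 1 at the empty history, and do not increase as a history is extended.

For a strategy vector $s$, put $s_{-i}[h]=\prod_{j\ne i}s_j[h]$. The distribution of play $\mu_s$ is determined by
$$\mu_s(h)=s_i[h]\,s_{-i}[h],$$
and $U_i(s)=\int u_i\,d\mu_s$. Because moves are simultaneous, *$s_{-i}[h]$ does not depend on player $i$'s action in the last stage of $h$.*

## 3. DESCRIPTION OF THE MAIN RESULT

The definitions and the theorem in this section are those of Kalai and Lehrer (1993b).

DEFINITION 1: A strategy vector $g$ *plays ε-like* $f$ if some event $Q$ has $\mu_g(Q)>1-\varepsilon$, $\mu_f(Q)>1-\varepsilon$, and
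$$|\mu_g(A)-\mu_f(A)|\le\varepsilon\mu_f(A)\quad\text{for all events }A\subseteq Q.$$

DEFINITION 2: A strategy vector $g$ is a *subjective η-equilibrium* if each player $i$ has a conjectured strategy vector $g^i$ such that

(a) $g^i_i=g_i$;

(b) $U_i(k_i,g^i_{-i})\le U_i(g^i)$ for all strategies $k_i$;

(c) $g$ plays η-like $g^i$.

A strategy vector $f$ is an *ε-Nash equilibrium* if $U_i(k_i,f_{-i})\le U_i(f)+\varepsilon$ for all $i$ and $k_i$.

THEOREM 1 (Kalai and Lehrer): *Fix a discounted repeated game as in Section 2 and $\varepsilon>0$. There is $\bar\eta>0$ such that, whenever $\eta\le\bar\eta$ and $g$ is a subjective η-equilibrium, some strategy vector $f$ satisfies:*

(i) *$g$ plays ε-like $f$;*

(ii) *$f$ is an ε-Nash equilibrium.*

Condition (c) enters the proof only through the bound
$$|\mu_g(A)-\mu_{g^i}(A)|\le2\eta\quad\text{for every event }A.\tag{1}$$
To obtain it, split $A$ into its parts inside and outside the event $Q$ of Definition 1. On each part the two measures differ by at most η.

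## 4. PROOF OF THE MAIN RESULT

PROOF OF THEOREM 1: We may assume $\varepsilon\le1$. Choose $T\ge1$ with $M\lambda^T\le\varepsilon/6$, and put
$$\delta=\frac{\varepsilon}{6Mm^T},\qquad\bar\eta=\frac{\delta^2}{2m}.$$
For any strategy vectors $s,s'$ and any player $i$,
$$\mu_s(h)\le\mu_{s'}(h)+\delta\ \text{ for all }h\in H_T\quad\Longrightarrow\quad U_i(s)\le U_i(s')+\varepsilon/3.\tag{2}$$
Indeed, the first $T$ stages contribute at most $Mm^T\delta$ to $U_i(s)-U_i(s')$, and the later stages at most $M\lambda^T$.

*The construction.* Let $g$ be a subjective η-equilibrium with $\eta\le\bar\eta$. Call player $j$ a *suspect* at a history $x$ if $x$ has length at most $T$ and $g_j[x]<\delta$. An *alarm* is a history that has a suspect while none of its proper prefixes does. It *blames* its lowest-numbered suspect. A history extends at most one alarm, so we may define
$$f(h)=\begin{cases}g^j(h)&\text{if $h$ extends an alarm that blames $j$},\\ g(h)&\text{if $h$ extends no alarm.}\end{cases}\tag{3}$$

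*Proof of* (i). Let $Q$ be the union of those $h\in H_T$ that extend no alarm. The vectors $f$ and $g$ agree at every prefix and every extension of such an $h$. Hence $\mu_f$ and $\mu_g$ agree on all events contained in $Q$. Every other $h\in H_T$ has $\mu_g(h)<\delta$. Thus $\mu_f(Q)=\mu_g(Q)\ge1-m^T\delta>1-\varepsilon$, which proves (i). The same two cases show that
$$\mu_g(h)\le\mu_f(h)+\delta\quad\text{for all }h\in H_T.\tag{4}$$

*Proof of* (ii). Fix a player $i$. We claim that
$$f_{-i}[h]\le g^i_{-i}[h]+\delta\quad\text{for all }h\in H_T.\tag{5}$$

If $h$ extends an alarm $x$ that blames some $j\ne i$, then $f_{-i}[h]\le f_j[x]=g_j[x]<\delta$, and (5) holds.

Otherwise, let $x$ be the alarm that $h$ extends, which blames $i$, or let $x=h$ if there is none. Along $h$, the vector $f$ follows $g$ until $x$ is reached and follows $g^i$ afterwards. So there is a common factor $\rho\in[0,1]$ with
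$$f_{-i}[h]=\rho\,g_{-i}[x],\qquad g^i_{-i}[h]=\rho\,g^i_{-i}[x].\tag{6}$$
Form $y$ from $x$ by replacing player $i$'s last action with one that is most likely under $g_i(x^-)$. The opponents' weights do not change. Since $x^-$ has no suspect, $g_i[y]\ge g_i[x^-]/m\ge\delta/m$. By (a) and (1),
$$g_{-i}[x]-g^i_{-i}[x]=\frac{\mu_g(y)-\mu_{g^i}(y)}{g_i[y]}\le\frac{2\eta m}{\delta}\le\delta.$$
Together with (6), this proves (5).

Now let $k_i$ be any strategy of player $i$. Then
$$U_i(k_i,f_{-i})\le U_i(k_i,g^i_{-i})+\frac\varepsilon3\le U_i(g^i)+\frac\varepsilon3\le U_i(g)+\frac{2\varepsilon}3\le U_i(f)+\varepsilon.$$
The second inequality is (b). The other three are instances of (2). Their hypotheses come, in order, from (5) multiplied by $k_i[h]\le1$, from (1) with $2\eta\le\delta$, and from (4). *Q.E.D.*

REMARK 1: For $\varepsilon\le1$ the proof gives
$$\bar\eta=\frac{\varepsilon^2}{72M^2m^{2T+1}},\qquad T=\left\lceil\frac{\log(6M/\varepsilon)}{\log(1/\lambda)}\right\rceil.$$
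In a fixed game, this is at least a positive constant times $\varepsilon^{2+2\log m/\log(1/\lambda)}$.

REMARK 2: The proof uses (1) only for histories of length at most $T$, and it makes $\mu_f$ and $\mu_g$ exactly equal inside $Q$. If (b) holds only up to an error γ, the same $f$ is an $(\varepsilon+\gamma)$-Nash equilibrium. The construction does not give Kalai and Lehrer's separate results on closeness to *exact* Nash equilibria (their Proposition 2 and Theorem 2).

## 5. A WIDER CLASS OF PAYOFFS

Discounting allowed us to stop looking for suspects at time $T$. Without it, we need a test that runs forever and still rarely accuses an obedient player.

Alon et al. (2022) showed, by a minimax argument, that an improbable outcome can be blamed on a player so that, under any unilateral deviation, an innocent player is rarely blamed. Yin (2026) combines such a rule with minmax punishments in games with Borel payoffs. We follow this plan, but punish a player with his own conjecture and use an explicit test. The test splits a conditional probability into one factor per player, a device familiar from the analysis of coin-flipping protocols.

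THEOREM 2: *Keep the finite action sets and perfect monitoring of Section 2, but let the payoffs be arbitrary measurable functions $u_i:\Sigma^\infty\to[0,1]$. If $0<\varepsilon\le1$ and*
$$\eta\le\frac{(\varepsilon/4)^{n+1}}{4n^{2n}},$$
*then every subjective η-equilibrium $g$ plays ε-like some ε-Nash equilibrium.*

PROOF: Put $c=\varepsilon/4$, $K=n^2/c$, and $\beta=K^{-n}/2$, so that $2\eta\le c\beta$.

*The test.* Say that player $i$ *misjudges* a history $x$ if $g^i_{-i}[x]<(1-c)g_{-i}[x]$. Such an $x$ is nonempty. Let $D_i$ be the set of paths with a prefix that $i$ misjudges. Multiplying by $g_i[x]$ and summing over the minimal misjudged histories gives $\mu_{g^i}(D_i)\le(1-c)\mu_g(D_i)$. By (1), $\mu_g(D_i)\le2\eta/c\le\beta$.

For fixed $i$, imagine the actions of each stage revealed one at a time, in a fixed order with $i$ last. At each point, let $V$ equal β plus the probability of $D_i$ when all unrevealed and future actions are drawn according to $g$. This number is well defined and positive even after histories of probability zero. Let $L^i_j(x)$ be the product, over player $j$'s actions in $x$, of the ratio of $V$ just after the action is revealed to $V$ just before.

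Suppose $i$ misjudges $x$. This property does not depend on his last action, so $V=1+\beta$ both before and after that action. The product of all the ratios telescopes, and therefore
$$L^i_i(x^-)\prod_{j\ne i}L^i_j(x)=\frac{1+\beta}{\mu_g(D_i)+\beta}>K^n.\tag{7}$$

Now call $j$ a *suspect* at $x$ if $L^i_j(x)\ge K$ for some $i$. With this notion of suspect, define alarms and blame as in Section 4, and define $f$ by (3).

Suppose $j$ uses $g_j$ and the others use arbitrary strategies. Given a history $h$ and the actions revealed before his, player $j$'s next action has distribution $g_j(h)$, so his next ratio has mean one. Each $L^i_j$ is thus a positive martingale starting at 1. By the maximal inequality, it ever reaches $K$ with probability at most $1/K$. Since $f_j[x]=g_j[x]$ at every alarm $x$, we conclude:

($*$) If $j$ uses $f_j$, then whatever strategies the others use, the probability of an alarm at which $j$ is a suspect is at most $n/K=c/n$.

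*Closeness.* Let $Q$ be the set of paths with no alarm. The measures $\mu_f$ and $\mu_g$ agree on alarms and on histories that extend no alarm. Subtracting the alarms that extend $h$ shows that they agree on $h\cap Q$ for every history $h$. Hence they agree on all events contained in $Q$. By ($*$), $\mu_g(Q)=\mu_f(Q)\ge1-c$. So $g$ plays ε-like $f$, and $U_i(g)\le U_i(f)+c$ for all $i$.

*Incentives.* Fix $i$ and $k_i$, and write $P=\mu_{(k_i,f_{-i})}$ and $P'=\mu_{(k_i,g^i_{-i})}$. Let $G$ be the set of paths having no alarm at which an opponent of $i$ is a suspect. By ($*$), $P(G)\ge1-c$.

Let $h$ be a nonempty prefix of a path in $G$. Let $x$ be the alarm that $h$ extends, which must blame $i$, or let $x=h$ if there is none. Each of the $n$ factors on the left of (7) is below $K$, so $i$ does not misjudge $x$. The factorization (6) holds as before and gives $(1-c)P(h)\le P'(h)$.

Consequently $(1-c)P(A\cap G)\le P'(A)$ for every cylinder $A$. The inequality passes to finite disjoint unions of cylinders and, by the monotone class theorem, to all events. Integrating $u_i$ gives
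$$U_i(k_i,g^i_{-i})\ge(1-c)\bigl(U_i(k_i,f_{-i})-c\bigr)\ge U_i(k_i,f_{-i})-2c.$$
Finally, by (b) and (1),
$$U_i(k_i,f_{-i})\le U_i(g^i)+2c\le U_i(g)+2c+2\eta\le U_i(f)+3c+2\eta\le U_i(f)+\varepsilon.$$
*Q.E.D.*
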